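# Non-Uniform $k$-Center with Dilation Approaching Two

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of Non-Uniform $k$-Center with $t$ classes ($t$-NU$k$C) supplies $k_i$ balls of radius $r_i$, where $r_1\ge\dots\ge r_t$. The task is to cover a metric space with these balls, dilated as little as possible. Inamdar and Varadarajan gave a constant approximation for $t=4$, and Inamdar, Lochet and Panolan have since obtained one for every fixed $t$.

For every fixed $t$, we give a randomized polynomial time algorithm that covers any feasible instance using at most $k_i$ balls of radius $2r_i+2r_{i+1}$, where $r_{t+1}=0$. This is a $(2+2\rho)$-approximation, where $\rho\le1$ is the largest ratio $r_{i+1}/r_i$. The factor never exceeds $4$, is below $3$ when $\rho<1/2$, and tends to $2$ as the radii move apart. Any factor below $2$ is NP-hard for every $\rho$. The same guarantee holds with outliers.

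## 1 Introduction

In the $k$-center problem, one covers a finite metric space $(X,d)$ with $k$ balls whose common radius is as small as possible. A $2$-approximation is known [10], and a smaller factor is NP-hard. The threshold remains $2$ for *Robust* $k$-center, in which a prescribed number of points may be left uncovered [7, 9].

Chakrabarty, Goyal and Krishnaswamy [7] introduced the following common generalization of the two problems.

**Definition 1 ($t$-NU$k$C).** We are given a metric space $(X,d)$ on $n$ points, radii $r_1\ge\dots\ge r_t\ge0$, and integer budgets $k_1,\dots,k_t$. We seek the smallest *dilation* $\alpha$ such that $X$ can be covered using, for each $i$, at most $k_i$ balls of radius $\alpha r_i$ centered in $X$.

They ruled out a constant approximation for unbounded $t$, unless P = NP. For $t=2$, they covered any instance of dilation $1$ using radii $2r_1+2r_2$ and $2r_2$, which led to a $(1+\sqrt5)$-approximation.

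For more classes, Chakrabarty and Negahbani [8] obtained the factor $10$ for Robust $2$-NU$k$C, Jia et al. [13] the factor $22$ for $3$-NU$k$C, and Inamdar and Varadarajan [12] an unspecified constant for $4$-NU$k$C. Most recently, Inamdar, Lochet and Panolan [11] found a constant approximation for every fixed $t$. We know that work only through its description in [6], which does not state the constant.

Other results allow the budgets to be exceeded, and then apply to unbounded $t$. When the cumulative budgets may be exceeded by a factor $1+\varepsilon$, Blauth, Nöbel and Zenklusen [5] approximate the dilation within $15+\varepsilon$, and Blauth and Prüßner [6] within $8+\varepsilon$. The latter also reach $2+\varepsilon$, at the price of a factor $O_\varepsilon(1)$ in the budgets.

A related problem is *Colorful $k$-center*, which has one radius and several coverage requirements. Bandyapadhyay et al. [4] achieved the factor $2$ with a few additional balls. Without additional balls, Anegg et al. [3] and Jia, Sheth and Svensson [14] achieved $4$ and $3$, respectively, for a fixed number of colors.

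**Our Results and Techniques.** We extend the two-class guarantee of [7] to every fixed $t$: class $i$ needs only radius $2r_i+2r_{i+1}$, and no budget is exceeded. In particular, if consecutive radii differ by a factor of at least $2/\varepsilon$, we obtain a $(2+\varepsilon)$-approximation, which is optimal up to $\varepsilon$. When two consecutive radii are close, our factor is close to $4$, and we do not claim that it is tight there. The algorithm is randomized, and the exponent of its running time depends on $t$.

A fractional solution can be rounded to these radii with a constant number of additional balls. Most of the work goes into paying for those balls. As in [8], we either save some balls or find enough structure for dynamic programming. There are three ingredients.

1. We guess a constant number of balls, adapting the largest-gain guessing of [14]. Afterwards, the classes that have no spare balls are isolated from one another.
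2. We replace the remaining classes by colors. Trading a radius for a color is the central idea of [12], where it is done greedily. Here LP duality removes all the small radii at once, and costs only twice the largest of them.
3. We cluster around random pivots. The procedure either recovers an optimal class in disjoint pieces, or covers so much additional weight that several of its balls become unnecessary.

Random pivoting is familiar from correlation clustering [2], and sampling centers according to dual weights appears in [6]. There only logarithmically many centers are sampled, whereas our procedure may have to place all of them.

## 2 Definitions, Main Result, and LP Rounding

### 2.1 Problem Definitions

Throughout, $t$ is fixed, and hidden constants may depend on it. We assume $n\ge2$ and $k_i\le n$. An instance is *feasible* if it has a cover of dilation $1$. We set
$$r_{t+1}=0,\qquad R_i=2r_i+2r_{i+1},\qquad E=2t^2 .$$
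Since $R_1\ge\dots\ge R_t$, an unused ball of radius $R_a$ can replace a ball of radius $R_i$ for any $i\ge a$.

Let $B(p,r)=\{v\in X:d(p,v)\le r\}$. A *ball of class $i$* is a ball $B(p,r_i)$. Balls with different centers or classes are treated as different objects. Vectors are compared coordinatewise, and adding a scalar to a vector adds it to every coordinate. For a function $f$ on points, $f(S)=\sum_{v\in S}f(v)$. Logarithms have base $2$.

**Definition 2.** Let $0\le h\le t$. An *$h$-fractional cover* of $S\subseteq X$ assigns values $x_B\ge0$ to the balls of classes $h+1,\dots,t$, so that $\sum_{B\ni v}x_B\ge1$ for all $v\in S$. Its *cost* is the vector whose coordinate $\mathrm{cost}_i(x)$, for $i>h$, is the total value on class $i$.

Only the empty set has a $t$-fractional cover. The next observation follows from the triangle inequality.

**Observation 1.** A ball $B$ is contained in $B(v,R_a)$ in each of the following cases.

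1. $B$ has class greater than $a$, and $d(v,B)\le2r_a$.
2. $B$ has class $a$, and $d(v,B)\le2r_{a+1}$.

### 2.2 Main Algorithm for $t$-NU$k$C

Suppose the instance is feasible. Theorem 2 (Section 3) produces polynomially many residual instances, each with a few balls already placed. At least one of them is *isolated*.

Theorem 5 (Section 6) completes the cover of an isolated instance, within the budgets, with probability $n^{-O(1)}$. It relies on the colors of Section 4 and the clustering of Section 5.

We run this algorithm polynomially many times on each residual instance, and return any output that covers $X$ and respects the budgets. This gives our main result.

**Theorem 1.** For every fixed $t$, there is a randomized polynomial time algorithm that, given a feasible instance of $t$-NU$k$C, finds with probability at least $1-2^{-n}$ a cover of $X$ with at most $k_i$ balls of radius $2r_i+2r_{i+1}$ for each $i$.

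**Corollary 1.** Let $\rho=\max\{r_{i+1}/r_i:r_i>0\}$. For every fixed $t$, there is a randomized polynomial time $(2+2\rho)$-approximation for $t$-NU$k$C. The same holds for Robust $t$-NU$k$C, where only $m$ points must be covered.

*Proof.* The optimal dilation is $0$ or has the form $d(u,v)/r_i$. Scale the radii by each candidate, apply Theorem 1, and keep the smallest candidate that succeeds. For the robust problem, append a class of $n-m$ balls of radius $0$. This leaves $\rho$ unchanged, and the new class still has radius $0$ in the output. ∎

**Remark 1.** For all $t$ and $0<\rho\le1$, a factor below $2$ is NP-hard, even with $r_i=\rho^{i-1}$. Given a graph, put adjacent vertices at distance $1$ and other pairs at distance $2$. Add $t-1$ points at distance $2$ from everything else, and use the budgets $(k,1,\dots,1)$. A dominating set of size $k$ gives dilation $1$. At dilation below $2$, the added points take $t-1$ balls, and the remaining centers dominate the graph.

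### 2.3 Rounding with Additional Balls

The next lemma combines the LP-guided clustering of [7] with an extreme point argument in the manner of [1]. The reduction in [7] yields radius $2(r_i+\dots+r_t)$. We avoid this sum by rescaling the fractional cover after each class.

**Lemma 1.** Given an $h$-fractional cover $x$ of $S$, we can find in polynomial time a cover of $S$ with at most $\mathrm{cost}_i(x)+t$ balls of radius $R_i$ for each $i>h$.

*Proof.* We use downward induction on $h$. The case $h=t$ is trivial. Let $a=h+1$, and let $\mathrm{cov}(v)$ be the total value of the class-$a$ balls containing $v$, truncated at $1$.

For $j=1,2,\dots$, choose a remaining point $p_j\in S$ of largest $\mathrm{cov}$, and remove the set $V_j$ of remaining points within distance $2r_a$ of it. The numbers $q_j=\mathrm{cov}(p_j)$ are non-increasing. No class-$a$ ball contains two of the chosen points, so $\sum_jq_j\le\mathrm{cost}_a(x)$.

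Let $J=\{j:q_j<1\}$. Consider each ball $B$ of class greater than $a$ that meets some $V_j$ with $j\in J$. Assign it to the smallest such $j$, and put $x'_B=x_B/(1-q_j)$. If $v\in V_j$ and $j\in J$, then every such ball containing $v$ is assigned to an index at most $j$. Hence
$$\sum_{B\ni v}x'_B\ge\frac{1-\mathrm{cov}(v)}{1-q_j}\ge1. \tag{1}$$

Let $z^j$ be the cost of $x'$ on the balls assigned to $j$. The system
$$\xi\in[0,1]^J,\qquad\sum_{j\in J}\xi_j\le\sum_{j\in J}q_j,\qquad\sum_{j\in J}(1-\xi_j)z^j_i\le\mathrm{cost}_i(x)\quad(i>a)$$
is satisfied by $\xi=q$. Take an extreme point $\xi$, which has at most $t$ fractional coordinates. Open $B(p_j,R_a)$ whenever $j\notin J$ or $\xi_j>0$. This opens at most $\mathrm{cost}_a(x)+t$ balls.

An opened ball contains $V_j$ and, by Observation 1, every ball assigned to $j$. By (1), the restriction of $x'$ to the balls assigned to indices with $\xi_j=0$ is therefore an $a$-fractional cover of the uncovered points. Its cost is at most that of $x$ in every class greater than $a$. Apply the induction hypothesis. ∎

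## 3 From $t$-NU$k$C to Isolated $t$-NU$k$C

A *residual instance* $(Z,h,\tau,k')$ consists of a set $Z\subseteq X$, an index $0\le h\le t$, a non-negative vector $\tau=(\tau_i)_{i>h}$, and budgets $k'_1,\dots,k'_t\in\{0,\dots,n\}$. Centers may still lie anywhere in $X$.

For $j\in\{1,2\}$, a set is *$j$-small* if it has an $h$-fractional cover of cost at most $j\tau$. This can be tested by linear programming. A subset of a $j$-small set is $j$-small, and a union of two $1$-small sets is $2$-small.

**Definition 3.** A residual instance is *isolated* if there are families $\mathcal A_1,\dots,\mathcal A_h$ with the following properties. The family $\mathcal A_a$ consists of at most $k'_a$ *clusters*, each of which is the intersection of $Z$ with a class-$a$ ball. Write $C_a=\bigcup\mathcal A_a$.

- **(I1)** $Z\setminus(C_1\cup\dots\cup C_h)$ has an $h$-fractional cover of cost at most $(k'_i+1)_{i>h}$.
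- **(I2)** Distinct clusters of $\mathcal A_a$ are at distance greater than $2r_{a+1}$.
- **(I3)** If $d(v,C_a)\le2r_{a+1}$, then $B(v,2r_a)$ misses $C_b$ for all $b\ne a$, and $(B(v,2r_a)\cap Z)\setminus C_a$ is $1$-small.
- **(I4)** No cluster is $2$-small.

We derive an isolated instance from a feasible solution. The construction is used only in the analysis, since the algorithm will enumerate its possible outcomes.

We maintain an index $h$, a set $G$ of *placed* balls, a set of *kept* balls of classes at most $h$, and values $x_B$ on the balls of classes greater than $h$. Each placed ball is charged to a class $i$ and has radius $r_i$ or $R_i$. Let $G_i$ be the set of those charged to class $i$, and let $Z=X\setminus\bigcup G$.

There are two invariants. First, $x$ fractionally covers the points of $Z$ outside the kept balls. Second, for $a\le h$, the placed and kept balls of class $a$ number at most $k_a$ together. Initially $h=t$, $G=\emptyset$, and the whole feasible solution is kept.

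To *demote at $b$* means to move all kept balls of classes at least $b$ into $x$ with value $1$, to set $h=b-1$, and to start a new pass. We stop if $h=0$. Otherwise, a pass has three phases.

**Phase 1.** Suppose two kept balls, of classes $a\le b$, lie in a common ball $B(v,R_a)$. Discard both, place $B(v,R_a)$, and charge it to class $a$. This frees one ball of class $b$. Repeat while possible. As soon as this phase has freed $E$ balls of a single class $b$, demote at $b$.

**Phase 2.** Call $(A,v)$ a *candidate* if $A$ is a kept ball, say of class $a$, and $d(v,A)\le2r_{a+1}$. For $i>h$, its *$i$-gain* is the total $x$-value of the class-$i$ balls meeting $B(v,2r_a)$.

For each $i>h$, do the following $2E$ times, or until no kept ball remains. Choose a candidate $(A,v)$ of largest $i$-gain. Discard $A$, place $B(v,R_a)$ in its stead, and set $x_B=0$ for every ball $B$ meeting $B(v,2r_a)$. By Observation 1, the invariants are preserved.

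Let $\sigma$ be the total decrease in $\mathrm{cost}(x)$ during this phase. Let $\tau_i$ be $\sigma_i/(2E)$, rounded up to a multiple of $1/(2Et)$. Gains never increase during the phase. By the greedy choice, every surviving candidate therefore has $i$-gain at most $\tau_i$, for all $i>h$.

**Phase 3.** Suppose some class $b\le h$ has $E$ kept balls whose intersections with $Z$ are $2$-small. Discard these $E$ balls, add the corresponding fractional covers to $x$, and demote at $b$. The added covers cost at most $2E\tau\le\sigma+1/t$.

If there is no such class, move every kept ball whose intersection with $Z$ is $2$-small into $G$, without enlarging it, and stop.

When the construction stops, define
$$k'_i=\begin{cases}k_i-|G_i|-E&\text{if }i=h+1,\\ k_i-|G_i|&\text{otherwise.}\end{cases}\tag{2}$$
If $h=0$, take $\tau=0$.

**Lemma 2.** The residual instance $(Z,h,\tau,k')$ is isolated, and $|G|\le4t^2E$.

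*Proof.* There are at most $t$ passes. The three phases of a pass place at most $tE$, $2tE$ and $tE$ balls, respectively. This bounds $|G|$. Let the clusters be the intersections of the kept balls with $Z$.

A demotion at $b$ occurs only after $E$ balls of class $b$ have been freed. Once a class has moved into $x$, no further placed ball is charged to it. So every class $i>h$ entered $x$ with total value at most $k'_i$. Each later pass raises this value by at most $1/t$ overall. This proves (I1). If $h=0$, nothing else needs to be shown.

Otherwise, the last pass completed all three phases. Two kept balls of class $a$ at distance at most $2r_{a+1}$ would lie in a common ball of radius $R_a$, by Observation 1. Phase 1 excludes this, which gives (I2).

Next, let $(A,v)$ be a candidate with $A$ of class $a$, so that $A\subseteq B(v,R_a)$. Suppose a kept ball $A'$ of class $b\ne a$ meets $B(v,2r_a)$. If $b>a$, then both balls lie in $B(v,R_a)$. If $b<a$, then $d(v,A')\le2r_{b+1}$, so both lie in $B(v,R_b)$. Phase 1 excludes either case.

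It follows that $(B(v,2r_a)\cap Z)\setminus C_a$ avoids all kept balls. This set is covered by the restriction of $x$ to the balls meeting $B(v,2r_a)$, which costs at most $\tau$ by Phase 2. This proves (I3).

The same arguments show that the kept balls are pairwise disjoint after Phase 1. Moving some of them into $G$ in Phase 3 therefore leaves the other clusters unchanged, and (I4) follows. ∎

Since $\sigma_i\le n+1$, there are polynomially many choices for $(G,h,\tau)$. Enumerating those with $k'\ge0$ gives the reduction.

**Theorem 2.** In polynomial time we can list residual instances $(Z,h,\tau,k')$, each with a set $G$ of placed balls that covers $X\setminus Z$ and satisfies (2). If the original instance is feasible, at least one listed instance is isolated.

## 4 From Small Radii to Colors

Fix $Z\subseteq X$ and a class $a$. For $S\subseteq Z$, define its *interior* as
$$S^\circ=\{v\in Z:B(v,2r_{a+1})\cap Z\subseteq S\}.$$
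A ball of class greater than $a$ that meets $S^\circ$ contains no point of $Z\setminus S$.

Assume for now that $a<t$. We regard the $c=t-a$ classes greater than $a$ as colors. Call $w:Z\to\mathbb Q_{\ge0}^c$ *valid* if, for every $S\subseteq Z$, the set $S^\circ$ has an $a$-fractional cover of cost at most $w(S)$. Validity is preserved by convex combinations and by increasing weights.

Let $\lambda=(\lambda_i)_{i>a}$ be a vector of positive prices. Let $x$ be an $a$-fractional cover of $Z$ minimizing $\lambda\cdot\mathrm{cost}(x)$, and let $y:Z\to\mathbb Q_{\ge0}$ be an optimal dual solution. Thus $y(B\cap Z)\le\lambda_i$ for every ball $B$ of class $i$. Define
$$w^\lambda_i(v)=\frac{y(v)}{\lambda_i}\sum_{B\ni v,\ B\text{ of class }i}x_B .$$

**Lemma 3.** (a) The function $w^\lambda$ is valid, and $w^\lambda(Z)\le n$. (b) If $S^*\subseteq Z$ has an $a$-fractional cover of cost at most $\beta$, then $\lambda\cdot w^\lambda(S^*)\le\lambda\cdot\beta$.

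*Proof.* We have
$$w_i^\lambda(S)=\sum_{B\text{ of class }i}x_B\,\frac{y(B\cap S)}{\lambda_i}.$$
By complementary slackness, $y(B\cap Z)=\lambda_i$ whenever $x_B>0$. So a ball with $B\cap Z\subseteq S$ contributes its full value $x_B$ to this sum. These balls fractionally cover $S^\circ$, which proves validity. Moreover, $w^\lambda(Z)=\mathrm{cost}(x)\le n$, since an optimal solution has $x_B\le1$.

Complementary slackness also gives $\sum_{B\ni v}x_B=1$ whenever $y(v)>0$. Hence $\lambda\cdot w^\lambda(S^*)=y(S^*)$, which is at most $\lambda\cdot\beta$ by weak duality. ∎

**Lemma 4.** Let $M=4cn$. Suppose $S^*\subseteq Z$ has an $a$-fractional cover of cost at most $\beta$, where $\beta\le2n$. Then some convex combination $w$ of at most $c+1$ functions $w^\lambda$, with $\lambda\in\{1,\dots,M+1\}^c$, satisfies $w(S^*)\le\beta+1/2$.

*Proof.* Suppose the convex hull of the vectors $w^\lambda(S^*)$ misses $\{z:z\le\beta+1/2\}$. By separation, there is $\mu\ge0$ with $\sum_i\mu_i=1$ such that $\mu\cdot(w^\lambda(S^*)-\beta)>1/2$ for every $\lambda$ in the grid.

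Take $\lambda_i=\lfloor M\mu_i\rfloor+1$. Then $|\mu_i-\lambda_i/M|\le1/M$ and $|w_i^\lambda(S^*)-\beta_i|\le2n$. Lemma 3(b) gives $\mu\cdot(w^\lambda(S^*)-\beta)\le2cn/M=1/2$, a contradiction. Carathéodory's theorem bounds the number of functions. ∎

We now discretize the function $w$ of Lemma 4. Round its coefficients up to multiples of $1/(4(c+1)n)$. Then round each point weight up to a multiple of $1/(4n)$. Each step adds at most $1/4$ to the total weight of any color.

The resulting function is valid, has $w(S^*)\le\beta+1$, and belongs to a list of polynomial size that does not depend on $S^*$. Multiplying it by $4n$ makes it integral and preserves all comparisons between sets.

If $a=t$, then $S^*$ must be empty. In that case we use one color with unit weights, so that $w(S)\le w(S^*)$ forces $S=\emptyset$. We have proved the following.

**Theorem 3.** Given $Z$ and $1\le a\le t$, we can compute in polynomial time a list $\mathcal W_a$ of functions $w:Z\to\mathbb Z_{\ge0}^c$, with $c\le t$ and $w(Z)\le8n^2$, that has the following property. Suppose $S^*\subseteq Z$ has an $a$-fractional cover of cost at most $\beta\le2n$. Then some $w\in\mathcal W_a$ is *suitable for $S^*$*: for every $S\subseteq Z$ with $w(S)\le w(S^*)$, the interior $S^\circ$ has an $a$-fractional cover of cost at most $\beta+1$.

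## 5 Clustering around Random Pivots

This section concerns a single class and does not use the metric. We are given a set $Z$ of at most $n$ points, a family $\mathcal F$ of at most $n$ nonempty subsets of $Z$, and weights $w:Z\to\mathbb Z_{\ge0}^c$. Here $c\le t$ and $w(Z)\le W:=8n^2$. Let $N(p)$ be the union of the members of $\mathcal F$ containing $p$.

There is also an unknown subfamily $\mathcal A\subseteq\mathcal F$ of pairwise disjoint *clusters*, with union $C$. A member of $\mathcal F$ is *near* if it meets $C$, and *far* otherwise.

A *piece* is a set $P$, possibly empty, together with a nonempty list of members of $\mathcal F$, called its *witnesses*. The witnesses have a common point, the *pivot*, and their union contains $P$. A piece is near if all its witnesses are near, and far if all of them are far.

**Definition 4.** A *clustering* is a collection $\mathcal P$ of pieces, marked either *exact* or *slack*. In an exact clustering, the pieces are pairwise disjoint. In a slack clustering, each point $v$ comes with a point $p$ such that all pieces containing $v$ lie in $N(p)$.

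The clustering is *good* if there is a collection $\mathcal J\subseteq\mathcal P$ of near pieces such that:

- in the exact case, $|\mathcal J|\le|\mathcal A|$, $C\subseteq\bigcup\mathcal J$, and every other piece is far;
- in the slack case, $|\mathcal J|\le|\mathcal A|-E$ and $w(\bigcup\mathcal J)\ge w(C)$.

We first describe a procedure that may consult $\mathcal A$. We then show that it needs only $O(\log n)$ bits of information about $\mathcal A$.

The procedure maintains a set $U$, initially $Z$. Creating a piece removes its points from $U$. A cluster is *live* if it meets $U$. The *surplus* $s$ is the total weight of the points outside $C$ that lie in the near pieces created so far. Let $\theta_i(s)$ be the largest power of two that is at most $\max\{1,s_i/E\}$. Note that $s_i<2E\,\theta_i(s)$.

**Phase 1.** For each color $i$, do the following $4cE$ times, or until every cluster is used. Among the points $p$ of unused clusters, choose one maximizing $w_i((N(p)\cap U)\setminus C)$. Create the piece $N(p)\cap U$, whose witnesses are all members of $\mathcal F$ containing $p$. Declare the cluster of $p$ *used*.

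At the end, let $\mathcal F'$ consist of the members of $\mathcal F$ that meet no used cluster. It contains every unused cluster.

**Phase 2.** This phase proceeds in rounds. At the start of each round we set $\theta=\theta(s)$, and we keep $\theta$ fixed during the round. Define
$$\|S\|=\sum_{i}w_i(S)/\theta_i .$$
A set $F\in\mathcal F'$ is *heavy* if $\|F\cap U\|\ge1$.

To *pivot at $p$*, take as witnesses the heavy sets containing $p$, and create the piece consisting of their points in $U$. If $p\notin U$, or if no heavy set contains $p$, pivoting does nothing.

After setting $\theta$, and after every pivot, we *repair* each live cluster $A$ that is not heavy. This means creating the piece $A\cap U$ with witness $A$. Upon the $E$-th repair, the procedure stops. It then adds a piece $F\cap U$ with witness $F$ for every $F\in\mathcal F'$, all with the same final set $U$, and marks the clustering slack.

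The *boundary* $\partial$ is the set of points of $U\setminus C$ that lie in a heavy near set. Let $D=\|\partial\|$. Since $U$ shrinks and $\theta$ grows, $D$ never increases. Fix a power of two $Q\in[2cW,4cW)$. After its initial repairs, a round continues as follows.

- If $D=0$, pivot in turn at every point of nonzero weight. Then stop and mark the clustering exact.
- If $D>0$, let $T$ be the largest power of two with $TD\le Q/2$, and perform $T$ *steps*. A step draws each point $p\in Z$ with probability $\|\{p\}\|/Q$, and draws nothing with the remaining probability. It then pivots at the point drawn.

When $D>0$ we have $1/W\le D\le cW$, so $1\le T\le QW$. The run *fails* if some step draws a point of the current boundary.

The greedy choice in Phase 1 has the following consequence. Let $s^0$ be the surplus after that phase, and let $p$ lie in an unused cluster. Throughout Phase 2,
$$w_i((N(p)\cap U)\setminus C)\le \frac{s_i^0}{4cE}<\frac{\theta_i}{2c}\quad\text{for all }i,\qquad\text{so}\qquad\|(N(p)\cap U)\setminus C\|\le\tfrac12. \tag{3}$$
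Every near member of $\mathcal F'$ contains such a point $p$. Therefore
$$\|F\cap U\cap C\|\ge\tfrac12\quad\text{for every heavy near set }F. \tag{4}$$

**Lemma 5.** A run that stops without failing returns a good clustering.

*Proof.* The pieces created before stopping are disjoint from each other and from $U$. Each lies in $N(p)$ for its pivot $p$. In the slack case, the added pieces containing a point $v\in U$ lie in $N(v)$. So the output is a clustering.

Consider a pivot at $p\in U$ in Phase 2. If $p\notin C$, then also $p\notin\partial$. This holds in a step because the run does not fail, and in the last round because $D=0$ and $p$ has nonzero weight. Any piece created at $p$ is therefore far.

If $p\in C$, the piece is near. The cluster of $p$ is live, hence heavy by the repair rule, so the piece takes all its remaining points.

We can thus charge each near piece created before stopping to a distinct cluster, which is no longer live afterwards. This includes the pieces from Phase 1 and from repairs. Far pieces contain no point of $C$.

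Suppose the clustering is exact. A set that is heavy at the end would contain a point of $U$ of nonzero weight, and the last round would have removed that point. So no set is heavy, and by the repair rule no cluster is live. Take $\mathcal J$ to be all near pieces.

Suppose the clustering is slack. Let $\mathcal J$ consist of the near pieces created before stopping, except the $E$ repair pieces, together with the pieces $A\cap U$ of the live clusters. Then $|\mathcal J|\le|\mathcal A|-E$. The weight of $\bigcup\mathcal J$ is $w(C)+s$, minus the weight of the repair pieces.

A repair piece has weight less than $\theta_i$ in color $i$, for the value of $\theta_i$ at the time. If $\theta_i=1$, this weight is $0$. Otherwise $\theta_i\le s_i/E$. The repair pieces therefore weigh at most $s$ in total. ∎

**Lemma 6.** There is $K=O(\log n)$ such that, with probability at least $2^{-K-1}$, the procedure stops within $K$ rounds without failing.

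*Proof.* Define the *safe process* by conditioning each individual draw on avoiding the current boundary. Within one round, the product of the probabilities of these conditioning events is at least $1-TD/Q\ge1/2$, where $D$ is its value before the first step. So a history of the safe process with at most $K$ rounds has, in the actual process, at least $2^{-K}$ times its safe probability. It suffices to show that the safe process stops within $K$ rounds with probability at least $1/2$.

Call a step *fresh* if, when it begins, $\theta(s)=\theta$ and $D>Q/(4T)$. The *gain* of a step is $\sum_i\Delta s_i/\theta_i$, where $\Delta s$ is the increase in surplus. By (3), it is at most $1/2$.

Fix a color $i$ and a value of $\theta_i$. Every fresh step with this value begins with $s_i<2E\theta_i$. Together, these steps contribute at most $2E+1$ to the gain through color $i$. Hence the total gain of all fresh steps is always at most
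$$\Gamma=c(1+\log W)(2E+1).$$

Now condition on the history before a fresh step. A point $v\in\partial$ lies in some heavy near set $F$. If a point of $F\cap U\cap C$ is drawn, then $v$ enters a near piece. By (4), this has probability at least $1/(2Q)$, and the conditioning in the safe process only increases it. The expected gain is thus at least $D/(2Q)>1/(8T)$. Summing over steps,
$$\mathbb E\Big[\sum_{\text{fresh steps}}1/T\Big]\le8\Gamma .$$
A round consisting of $T$ fresh steps contributes $1$ to this sum. By Markov's inequality, with probability at least $1/2$ there are at most $16\Gamma$ such rounds.

Every other round is the last one, or is followed by a round with a larger $\theta_i$, a larger $T$, or $D=0$. The parameters $\theta_i\le W$ and $T\le QW$ are non-decreasing powers of two. So there are at most $c\log W+\log(QW)+2$ such rounds. Take $K=\lceil16\Gamma+c\log W+\log(QW)+2\rceil$. ∎

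To execute a run of at most $K$ rounds without knowing $\mathcal A$, the following advice suffices.

1. The $O(1)$ pivots and used clusters of Phase 1.
2. The times and clusters of the at most $E$ repairs.
3. The values of $\theta_1,\dots,\theta_c$ and $T$ in every round, with $T=\infty$ standing for $D=0$.

The first two items have $n^{O(1)}$ possibilities, since the run has polynomially many steps. The third consists of $c+1$ non-decreasing sequences. Each has length $O(\log n)$ and takes values in a set of size $O(\log n)$, so there are $2^{O(\log n)}$ possibilities.

The algorithm chooses the advice uniformly at random, independently of the random bits used for the draws. For every setting of those bits on which the event of Lemma 6 occurs, it picks the correct advice with probability $n^{-O(1)}$. Together with Lemma 5, this proves the result of the section.

**Theorem 4.** There is a randomized polynomial time algorithm that, given $(Z,\mathcal F,w)$, returns a clustering. For any fixed subfamily $\mathcal A\subseteq\mathcal F$ of pairwise disjoint sets, the clustering is good with probability $n^{-O(1)}$.

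## 6 Solving Isolated $t$-NU$k$C

Let $(Z,h,\tau,k')$ be isolated, with unknown families $\mathcal A_a$ as in Definition 3. By (2), if $h<t$, then $E$ reserve balls of class $h+1$ are available beyond $k'$.

If $h=0$, we compute the cover in (I1) by linear programming and apply Lemma 1. The budgets $k'$ are exceeded by at most $t(t+1)\le E$ balls in total, and the reserve pays for them. From now on, assume $h\ge1$.

**Admissible sets.** For $a\le h$, let $\mathcal F_a$ consist of the sets $F=B(p,r_a)\cap Z$, with $p\in X$, such that

- $F$ is not $2$-small, and
- $(B(u,2r_{a+1})\cap Z)\setminus F$ is $1$-small for every $u\in F$.

These families can be computed in polynomial time. Properties (I2)–(I4) give $\mathcal A_a\subseteq\mathcal F_a$.

**Lemma 7.** Let $a\le b\le b'\le h$ with $a<b'$. If $F\in\mathcal F_b$ and $F'\in\mathcal F_{b'}$ intersect, then either both meet $C_a$ or neither does.

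*Proof.* Let $v\in F\cap F'$, and suppose one of the two sets contains a point $u\in C_a$.

If $b>a$, then both sets lie in $B(v,2r_{a+1})$, so (I3) applies to $v$. Neither set is $1$-small, so both meet $C_a$.

If $b=a$, then $F'\subseteq B(v,2r_{a+1})$. The definition of $\mathcal F_a$ shows that $F'\setminus F$ is $1$-small. Since $F'$ is not $2$-small, $F\cap F'$ is not $1$-small. But $F\cap F'\subseteq B(u,2r_a)$, so (I3), applied to $u$, shows that $F\cap F'$ meets $C_a$. ∎

**Clustering each class.** For $a\le h$, let $S_a^*=Z\setminus(C_1\cup\dots\cup C_a)$. The cover in (I1), together with the clusters of classes $a+1,\dots,h$, gives an $a$-fractional cover of $S_a^*$ of cost at most $\beta=(k'_i+1)_{i>a}$.

For each $a\le h$ independently, choose $w^a\in\mathcal W_a$ uniformly at random, and apply Theorem 4 to $(Z,\mathcal F_a,w^a)$. Call the result $\mathcal P_a$, and say that its pieces have class $a$.

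With probability $n^{-O(1)}$, every $w^a$ is suitable for $S_a^*$ and every $\mathcal P_a$ is good for $\mathcal A_a$. Assume this from now on, and let $\mathcal J_a\subseteq\mathcal P_a$ be as in Definition 4.

Let $g$ be the first class whose clustering is slack, or $g=h$ if there is none. We use only $\mathcal P_1,\dots,\mathcal P_g$ and the weights $w=w^g$. For every $a\le g$,
$$w\Big(\bigcup\mathcal J_a\Big)\ge w(C_a). \tag{5}$$
For an exact clustering this follows from $C_a\subseteq\bigcup\mathcal J_a$, whichever weights were used to produce it.

**A forest of pieces.** For $a\le g$, consider the intersection graph of the pieces of classes $a,\dots,g$. Its connected components are the *nodes of level $a$*. Each node of level $a+1$ is contained in a unique node of level $a$, which is its parent. If neither of two nodes is an ancestor of the other, then their pieces cover disjoint sets of points.

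A *selection* is a set of nodes, none of which is an ancestor of another. Each selected node contributes a count and a weight.

- If the node has level $a$ and $\mathcal P_a$ is exact, it contributes the number of its class-$a$ pieces and their total weight.
- If the node has level $g$ and $\mathcal P_g$ is slack, it may contribute any non-negative integer count $\kappa$ and integer vector $\omega$ for which the following system is feasible. Here $P$ ranges over the pieces of the node, and $v$ over their points.
$$\xi_P\ge0,\quad 0\le\eta_v\le1,\quad\eta_v\le\sum_{P\ni v}\xi_P,\quad\sum_P\xi_P\le\kappa,\quad\sum_v\eta_vw(v)\ge\omega. \tag{6}$$

The *profile* of a selection lists its total counts $\kappa_1,\dots,\kappa_g$ by level, and its total weight.

**Lemma 8.** Some selection has total weight at least $w(C_1\cup\dots\cup C_g)$ and satisfies $\kappa_a\le k'_a$ for all $a\le g$. If $\mathcal P_g$ is slack, it also satisfies $\kappa_g\le k'_g-E$.

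*Proof.* For each $a$, select the nodes of level $a$ that contain a piece of $\mathcal J_a$.

Fix $a$ with $\mathcal P_a$ exact. Call a piece of class at least $a$ *positive* if all its witnesses meet $C_a$, and *negative* if none does. Pieces of $\mathcal J_a$ are positive, and the other class-$a$ pieces are negative. A piece of class greater than $a$ is also positive or negative, by Lemma 7, because its witnesses share the pivot.

Two intersecting pieces have intersecting witnesses, and they are not both of class $a$. By Lemma 7, they have the same sign. Hence every piece in a selected node of level $a$ is positive. In particular, the class-$a$ pieces in the selected nodes of level $a$ are exactly those of $\mathcal J_a$.

A piece of $\mathcal J_b$ with $b>a$ has a witness that meets $C_b$. This witness has diameter at most $2r_a$, so it misses $C_a$ by (I3). The piece is therefore negative. It follows that no selected node is an ancestor of another.

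If $\mathcal P_g$ is slack, let each selected node of level $g$ contribute the number of its pieces from $\mathcal J_g$ and the weight of their union. System (6) then has an integral solution. The bounds on the counts follow from Definition 4, and the bound on the weight follows from (5). ∎

There are polynomially many profiles with counts at most $n$. We compute the attainable ones by dynamic programming from the leaves upwards. At each node, we either select the node or add up one profile from each child. We then combine the roots in the same way, storing one selection for each profile.

We carry out the remaining steps for every stored selection. For the analysis, consider one with the profile from Lemma 8.

**Opening the balls.** For each selected node of an exact level $a$, open a ball of radius $R_a$ at the pivot of each of its class-$a$ pieces. Call the points of these pieces *credited*.

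If $\mathcal P_g$ is slack, combine the solutions of (6) over the selected nodes of level $g$, and round them as in [4]. Repeatedly pick a remaining point $v$ of largest $\eta_v$, and remove the set $V_v$ of remaining points that share a class-$g$ piece with $v$.

No piece contains two picked points. Summing over the picked points, we get $\sum_v\eta_v\le\kappa_g$. By the order of picking, $\sum_v\eta_vw(V_v)$ is at least the weight contributed by level $g$.

Regard these $c+1$ inequalities as constraints on one variable in $[0,1]$ per picked point. Take an extreme point and round it up. This chooses at most $\kappa_g+t+1$ of the disjoint sets $V_v$, without losing weight. By Definition 4, each chosen set lies in some $N(p)\subseteq B(p,2r_g)$. Open $B(p,R_g)$ and credit the points of $V_v$.

Let $Y$ be the set of credited points, and let $S=Z\setminus Y$. Different selected nodes cover disjoint sets, so $w(Y)\ge w(C_1\cup\dots\cup C_g)$. Equivalently, $w(S)\le w(S_g^*)$.

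Every credited point is within $2r_a$ of the center of an opened ball of radius $R_a$, for some $a\le g$. Every point of $Z\setminus S^\circ$, with the interior taken for class $g$, is within $2r_{g+1}\le2r_{a+1}$ of a credited point. So the opened balls cover $Z\setminus S^\circ$.

Since $w$ is suitable for $S^*_g$, the set $S^\circ$ has a $g$-fractional cover of cost at most $(k'_i+2)_{i>g}$. We find one by linear programming. Lemma 1 then covers $S^\circ$ with at most $k'_i+t+2$ balls of radius $R_i$ for each $i>g$.

Beyond $\kappa_g$ balls in class $g$ and $k'_i$ balls in each class $i>g$, we have used at most
$$(t+1)+(t-1)(t+2)=t^2+2t-1\le E$$
additional balls. They are paid for as follows.

- If $\mathcal P_g$ is slack, then $\kappa_g\le k'_g-E$, and the $E$ unused balls of class $g$ replace them.
- If $\mathcal P_g$ is exact and $h<t$, then $g=h$. All additional balls have class greater than $h$, and the reserve replaces them.
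- If $\mathcal P_g$ is exact and $h=t$, there are no additional balls.

**Theorem 5.** There is a randomized polynomial time algorithm that, given an isolated instance $(Z,h,\tau,k')$, covers $Z$ with probability $n^{-O(1)}$. The cover uses at most $k'_i$ balls of radius $R_i$ for each $i$, together with at most $E$ further balls of radius $R_{h+1}$ when $h<t$.

By (2), adding the placed balls $G$ from Theorem 2 gives a cover of $X$ with at most $k_i$ balls of radius $R_i$ for each $i$. This completes the proof of Theorem 1.
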